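\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{geometry}
\usepackage[colorlinks, citecolor=red]{hyperref}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\Sn}{{\mathbb S}^n}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\overline{\operatorname{tr}}}
\def\bfv{{\bf v}}
\def\bfs{{\bf s}}
\def\bfe{{\bf e}}
\def\bfh{{\bf h}}
\def\bfu{{\bf u}}
\def\bfy{{\bf y}}

\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}


\begin{document}
\baselineskip 14pt

\title[Spectral sparsification by Frobenius algorithms]{The Exact Power of Frobenius-Norm Algorithms\\ for Spectral Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}

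\begin{abstract}
Spectral sparsification replaces a decomposition $\sum_{i=1}^m\bfv_i\bfv_i^\top=I_n$ by a weighted sum of $k$ of its terms that is close to $I_n$ in the operator norm. Lai, Xie and Xu proposed to select the terms by matching pursuit in the Frobenius norm, and found experimentally that this is about as accurate as the barrier method of Batson, Spielman and Srivastava. We determine the best worst-case error of all algorithms that, like theirs, use only the Frobenius inner products of the terms. Let $k\le n^2/288$. Every deterministic algorithm of this kind has error at least $1-288k/n^2$ on some input. For randomized algorithms the optimal error has the order $\min\{1,\sqrt{n/k}+(n/k)\sqrt{\log n}\}$, and it equals $(2+o(1))\sqrt{n/k}$ when $n\log n\ll k\ll n^2$. In this range the twice-Ramanujan bound is therefore attained asymptotically, with its constant, on every input and without any spectral computation. The optimal algorithm is a greedy pruning of a noisy Frobenius residual and takes $O(mn^2)$ expected operations.
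\end{abstract}

\maketitle

\section{Introduction}

Let $V=(\bfv_1,\ldots,\bfv_m)$ be an \emph{isotropic set} in $\R^n$, that is, $\sum_i\bfv_i\bfv_i^\top=I_n$. The spectral sparsification problem asks for $\bfs\in\R^m$ with at most $k$ nonzero entries such that
$$
L=\sum_{i=1}^m s_i\bfv_i\bfv_i^\top
$$
has a small error $\|I_n-L\|_2$. Sparsifying a graph Laplacian and selecting rows in a least squares problem both reduce to this problem by a change of coordinates. Batson, Spielman and Srivastava \cite{BSS} achieve $(1-\epsilon)^2I_n\preceq L\preceq(1+\epsilon)^2I_n$ with $k=\lceil n/\epsilon^2\rceil$. After rescaling $L$, this gives
\begin{equation}\label{bss}
\|I_n-L\|_2\le 2\sqrt{n/k}.
\end{equation}
Their algorithm follows the spectrum of $L$ through two resolvents.

Lai, Xie and Xu \cite{LXX} suggested a much simpler method. Their universal greedy algorithm (UGA) treats the matrices $\bfv_i\bfv_i^\top$ as a dictionary in a Hilbert space and reduces $\|I_n-L\|_F$ by a variant of orthogonal matching pursuit (OMP). For vectors of equal length they prove $\|I_n-L\|_F\le\epsilon\sqrt n$ after about $n/\epsilon^2$ steps. In \cite[Section 2.3]{LXX} they expect this error to be spread evenly over the eigenvalues, so that $\|I_n-L\|_2\approx\epsilon$, and their experiments agree. This raises a question that goes beyond one algorithm: \emph{is the Frobenius geometry of the dictionary enough to find a spectral sparsifier?}

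\begin{definition}
The Frobenius Gram matrix of $V$ is the $m\times m$ matrix $\Gamma$ with
$$
\Gamma(i,j)=\langle\bfv_i\bfv_i^\top,\bfv_j\bfv_j^\top\rangle=(\bfv_i^\top\bfv_j)^2.
$$
A \emph{Frobenius algorithm} is a rule, deterministic or randomized and of unlimited running time, that receives only $\Gamma$ and $k$ and returns $\bfs\in\R^m$ with $\|\bfs\|_0\le k$. We put
$$
e^{\rm ran}(n,k)=\inf_{\text{algorithms}}\ \sup_{V}\ \E\|I_n-L\|_2,
$$
where $V$ ranges over all finite isotropic sets in $\R^n$. The same infimum over deterministic Frobenius algorithms is denoted by $e^{\rm det}(n,k)$.
\end{definition}

Since $\langle I_n,\bfv_i\bfv_i^\top\rangle=\sum_j\Gamma(i,j)$, the matrix $\Gamma$ determines every correlation between a residual and an atom. Hence the class contains the subset selection UGA of \cite{LXX}, as well as OMP, the Frank--Wolfe method, kernel herding and iterative thresholding applied to $\|I_n-L\|_F^2$, with ties broken by index or at random. In this paper we determine $e^{\rm det}$ and $e^{\rm ran}$.

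\subsection{Related work}
The constructions of linear-size sparsifiers known to us all examine the spectrum. They use resolvents or related potentials \cite{BSS,ALO,LS}, the operator norm ball \cite{RR}, or a Schatten norm of order $\log n$ \cite{Vaughn}. Ivanov's greedy algorithm \cite{Ivanov} uses the matrix exponential, and its bound has an extra logarithm. Independent sampling \cite{Rudelson,SS} needs only the diagonal of $\Gamma$. It is a Frobenius algorithm, but it requires $k\gtrsim n\log n$ and has error of order $\sqrt{n\log n/k}$. For rotationally invariant random matrices, K{\i}z{\i}lda\u{g} and Li \cite{KL} pass from Euclidean to operator norm discrepancy by symmetry. Our inputs are arbitrary. Table \ref{tablesum} compares the guarantees.

Our upper bound builds on several earlier ideas. Sparsification by repeatedly deleting and doubling terms appears in \cite{RR}. Repeated halving in a Hilbert space, driven by the self-balancing walk \cite{ALS}, is the basis of kernel thinning \cite{DM}. Liu, Sah and Sawhney \cite{LSS} balance vectors by a walk that preserves a Gaussian law. The invariance in Lemma \ref{invariance} is that of the lifted Metropolis chain \cite{Gustafson,DHN}. Bansal, Jiang and Meka \cite{BJM} separate the large and the small eigenvalues of a Frobenius Gram matrix in order to apply the concentration inequality of Bandeira, Boedihardjo and van Handel \cite{BBvH}; this was used for Eulerian sparsification in \cite{JSSTZ}. Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW} recently derived such inequalities from creation and annihilation operators. Lemma \ref{moment} is a bound of that type. We prove it for completeness and do not count it among our contributions.

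Lower bounds of order $\sqrt{n/k}$ hold for all algorithms; see \cite{BSS,Bartel}. We know of no earlier lower bound that separates Frobenius algorithms from general ones.

\begin{table}[ht]
\caption{Worst-case error with $k$ terms. D/R means deterministic or randomized.\label{tablesum}}
\centering
{\small
\begin{tabular}{|c|c|c|c|}
\hline
Algorithm & Uses & Error & D/R\\ \hline
Barrier method \cite{BSS} & spectrum & $\le 2\sqrt{n/k}$ & D\\ \hline
Sampling \cite{Rudelson,SS}, $k\ge n\log n$ & $\Gamma$ & $O(\sqrt{n\log n/k})$ & R\\ \hline
UGA \cite{LXX}, OMP (Theorem \ref{detlower}) & $\Gamma$ & $\ge 1-288k/n^2$ & D\\ \hline
Algorithm \ref{alg} (Theorem \ref{upper}) & $\Gamma$ & $\le(2+O(\eta))\sqrt{n/k}+O_\eta(\frac nk\sqrt{\log n})$ & R\\ \hline
\end{tabular}}
\end{table}

\subsection{Our contribution}
Our main result is the following.

\begin{theorem}\label{main}
Let $1\le k\le n^2/288$.
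\begin{enumerate}
\item[(i)] $1-288k/n^2\le e^{\rm det}(n,k)\le 1$.
\item[(ii)] Up to absolute constant factors,
$$
e^{\rm ran}(n,k)\asymp\min\Big\{1,\ \sqrt{\frac nk}+\frac nk\sqrt{\log n}\Big\}.
$$
\item[(iii)] If $k/(n\log n)\to\infty$ and $k/n^2\to0$, then $e^{\rm ran}(n,k)=(2+o(1))\sqrt{n/k}$.
\end{enumerate}
The upper bounds are attained with nonnegative weights. The lower bounds allow weights of either sign.
\end{theorem}

Some restriction $k=O(n^2)$ is necessary. The kernel of $\Gamma$ consists of the linear relations among the atoms, so Carath\'eodory's reduction is a deterministic Frobenius algorithm with error zero for $k\ge n(n+1)/2$.

Theorem \ref{main} answers the question above in both directions. By (i), the estimate expected in \cite{LXX} fails in the worst case, and no other deterministic pursuit rule can restore it. By (iii), the underlying idea is correct once randomness is allowed: for $\epsilon=o(1/\sqrt{\log n})$, a Frobenius algorithm with $\lceil n/\epsilon^2\rceil$ terms matches \eqref{bss} asymptotically on every input. By (ii), the number of terms needed for a small error $\epsilon\ge Cn^{-1/2}$ is
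$$
\Theta\Big(\frac n{\epsilon^2}+\frac{n\sqrt{\log n}}{\epsilon}\Big).
$$
For fixed $\epsilon$ this is $n\sqrt{\log n}$, which lies strictly between the $n$ of the barrier method and the $n\log n$ of sampling.

The upper bound rests on two exact descriptions of the error of our algorithm. It is a sum of differences of Gaussian matrices, and it is also a conditional expectation of the error of independent sampling. We use the first description in the directions where sampling fluctuates strongly and the second in all other directions. The lower bounds come from a large family of isotropic sets that share one Gram matrix.

\subsection{Notation and organization}
We write $\Sn$ for the real symmetric $n\times n$ matrices with $\langle A,B\rangle=\tr(AB)$. The operator and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The Gaussian law $\gamma_t$ on $\Sn$ has density proportional to $\exp(-\|Z\|_F^2/2t^2)$. For a random matrix $X$ and an integer $r\ge1$ we put $|X|_r=(\E\|X\|_2^{2r})^{1/2r}$. The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural, and $n\ge2$.

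Section 2 presents and analyzes the algorithm. Section 3 proves the lower bounds and completes the proof of Theorem \ref{main}.

\section{A noisy greedy algorithm for isotropic sets}

Algorithm \ref{alg} starts from the full sum and proposes to delete or to double one term at a time. It always accepts a proposal that lowers the Frobenius norm of a residual $R$, and it sometimes accepts one that does not. The residual is initialized with Gaussian noise. We assume that no $\bfv_i$ is zero.

\begin{algorithm}[ht]
\caption{Noisy greedy pruning\label{alg}}
\begin{flushleft}
{\bf Input:} an isotropic set $V\subset\R^n$, an integer $k\ge1$, and $\eta=2^{-p}$ with $p\in\{1,2,\ldots\}$.
\end{flushleft}
\begin{enumerate}
\item[1:] Put $\theta=e^{3\eta}n/k$. For each $i$, let $\ell_i\ge0$ be the least integer with $2^{\ell_i}\|\bfv_i\|_2^2\ge\theta/\eta^2$. Put $q_i=1$ if $\ell_i=0$, and $q_i=\lceil2^{\ell_i}\|\bfv_i\|_2^2/\theta\rceil$ otherwise. Split $\bfv_i\bfv_i^\top$ into $q_i$ equal \emph{pieces}, each of \emph{depth} $\ell_i$.
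\item[2:] For $\ell=\max_i\ell_i,\ldots,2,1$, perform \emph{pass} $\ell$ as follows. Put $t_\ell=\eta^{-1}\theta2^{-\ell/2}$ and draw a fresh $R\sim\gamma_{t_\ell}$. For each piece $A$ of depth at least $\ell$, in a fixed order, draw a uniform sign $\varsigma$ and accept it with probability
$$
\min\Big\{1,\ \exp\Big(\frac{\|R\|_F^2-\|R-\varsigma A\|_F^2}{2t_\ell^2}\Big)\Big\}.
$$
If it is accepted, replace $(R,A)$ by $(R-\varsigma A,\,(1+\varsigma)A)$.
\item[3:] If more than $k$ pieces are nonzero, start again from Step 1.
\end{enumerate}
\begin{flushleft}
{\bf Output:} the sum $L=\sum_is_i\bfv_i\bfv_i^\top$ of all pieces.
\end{flushleft}
\end{algorithm}

\begin{theorem}\label{upper}
For every isotropic set, the output of Algorithm \ref{alg} satisfies $\bfs\ge0$, $\|\bfs\|_0\le k$ and
\begin{equation}\label{upperbound}
\E\|I_n-L\|_2\le(2+C\eta)\sqrt{\frac nk}+C\eta^{-4}\,\frac nk\sqrt{\log n}.
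\end{equation}
The right-hand side also bounds $\|I_n-L\|_2$ with probability at least $1-n^{-2}$.
\end{theorem}

The first two assertions hold by construction. We call one execution of Steps 1 and 2 a \emph{trial}. A piece of depth $\ell_i\ge1$ starts with trace at most $\theta2^{-\ell_i}$ and at most doubles in each pass. Therefore every piece $A$ that enters pass $\ell$ satisfies
\begin{equation}\label{size}
\|A\|_F=\tr A\le\theta2^{-\ell}.
\end{equation}
Step 1 and the identity $\sum_i\|\bfv_i\|_2^2=n$ also give
\begin{equation}\label{count}
q_i\le2\eta^{-2}\qquad\text{and}\qquad\sum_iq_i2^{-\ell_i}\le(1+\eta^2)\,n/\theta.
\end{equation}

\subsection{Computational complexity}

\begin{theorem}\label{complexity}
Algorithm \ref{alg} is a Frobenius algorithm. A trial ends with at most $k$ nonzero pieces with probability at least $\eta/2$. If the vectors are given and sorted by length, the expected number of operations is $O(\eta^{-3}mn^2)$.
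\end{theorem}

Here an elementary function or a scalar random draw counts as one operation. Both theorems depend on the next lemma. In the analysis, zero pieces continue to take part in the passes, and their signs are always accepted.

\begin{lemma}\label{invariance}
Condition on everything before pass $\ell$, and index the pieces in this pass by $\alpha$. Let $\varsigma_\alpha$ be the proposed sign. Put $\varsigma'_\alpha=\varsigma_\alpha$ if it is accepted and $\varsigma'_\alpha=-\varsigma_\alpha$ otherwise. Then:
\begin{enumerate}
\item[(a)] $R$ has the law $\gamma_{t_\ell}$ after every step of the pass;
\item[(b)] each of the vectors $(\varsigma_\alpha)$ and $(\varsigma'_\alpha)$ consists of independent uniform signs;
\item[(c)] the pass multiplies piece $\alpha$ by $1+\frac12(\varsigma_\alpha+\varsigma'_\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (c) is immediate. Draw all signs at the start of the pass, and regard the step for piece $A=A_\alpha$ as replacing $(R,\varsigma_\alpha)$ by $(R_{\rm new},\varsigma'_\alpha)$. The matrix $A$ is fixed by the conditioning. Let $\varphi$ be the density of $\gamma_{t_\ell}$, and suppose that $(R,\varsigma_\alpha)$ has density $\frac12\varphi$ on $\Sn\times\{\pm1\}$. The state $(Z,s)$ is reached by an acceptance from $(Z+sA,s)$ or by a rejection from $(Z,-s)$. Its new density is
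$$
\tfrac12\min\{\varphi(Z+sA),\varphi(Z)\}+\tfrac12\big(\varphi(Z)-\min\{\varphi(Z),\varphi(Z+sA)\}\big)=\tfrac12\varphi(Z).
$$
The step neither reads nor changes the other signs. It therefore preserves the product of $\gamma_{t_\ell}$ and the uniform law on all the signs. This proves (a) and (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{complexity}]
Step 1 uses only $\|\bfv_i\|_2^2=\Gamma(i,i)^{1/2}$. Since $\|R\|_F^2-\|R-\varsigma A\|_F^2=2\varsigma\langle R,A\rangle-\|A\|_F^2$, Step 2 uses $R$ only through the vector $(\bfv_i^\top R\bfv_i)_{i\le m}$. This vector starts with the law $N(0,t_\ell^2\Gamma)$ and changes by multiples of columns of $\Gamma$. So the algorithm can be run from $\Gamma$ alone.

By Lemma \ref{invariance}(a) and \eqref{size}, a proposal to delete $A$ in pass $\ell$ is accepted with probability
$$
\int\min\{\varphi(Z),\varphi(Z+A)\}\,dZ=\PP\Big(|g|\ge\frac{\|A\|_F}{2t_\ell}\Big)\ge1-\frac\eta2\,2^{-\ell/2},
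$$
where $g\sim N(0,1)$. Given the earlier passes, a nonzero piece thus survives pass $\ell$ with probability at most $\frac12(1+\frac\eta22^{-\ell/2})$. As $\sum_{\ell\ge1}2^{-\ell/2}\le\frac52$, a piece of depth $\ell_i$ survives the trial with probability at most $e^{5\eta/4}2^{-\ell_i}$. By \eqref{count}, the expected number of survivors is at most $e^{2\eta}n/\theta=e^{-\eta}k$. Markov's inequality shows that the trial succeeds with probability at least $1-e^{-\eta}\ge\eta/2$.

For the operation count, store $R$ as a matrix, and skip zero pieces and passes without a nonzero piece. Drawing $R$ or processing a piece costs $O(n^2)$. There are at most $2m/\eta^2$ pieces, each is processed $O(1)$ times in expectation, and the expected number of trials is at most $2/\eta$.
\end{proof}

\subsection{A moment inequality}
For a centered random matrix $X\in\Sn$, let $\mathcal C_X(Z)=\E\langle X,Z\rangle X$ be its covariance operator on $\Sn$, and put
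$$
\sigma(X)^2=\|\E X^2\|_2,\qquad\nu(X)^2=\lambda_{\max}(\mathcal C_X).
$$
We have $\bfu^\top(\E X^2)\bfu=\sum_a\langle Z_a,\mathcal C_XZ_a\rangle$ with $Z_a=\frac12(\bfu\bfe_a^\top+\bfe_a\bfu^\top)$. Hence
\begin{equation}\label{monotone}
\mathcal C_X\preceq\mathcal C_Y\quad\Longrightarrow\quad\sigma(X)\le\sigma(Y).
\end{equation}

\begin{lemma}[cf.\ \cite{BKNPW}]\label{moment}
Let $X=\sum_j\xi_jA_j$ be a finite sum with $A_j\in\Sn$. Suppose that the $\xi_j$ are independent, have mean zero and variance one, take two values each, and satisfy $|\xi_j|\le\kappa$. Then
$$
|X|_r\le n^{1/2r}\big(2\sigma(X)+(2+\kappa)\nu(X)\sqrt r\big).
$$
The same bound holds with $\kappa=1$ for every centered Gaussian $X\in\Sn$.
\end{lemma}

\begin{proof}
Write $\sigma=\sigma(X)$ and $\nu=\nu(X)$. By the definition of $\nu$, we have $\|\sum_jc_jA_j\|_F^2\le\nu^2\sum_jc_j^2$. Given vectors $\bfy_j\in\R^n$, put $Y_a=\sum_j\bfy_j(a)A_j$. The Cauchy--Schwarz inequality gives
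\begin{equation}\label{crossing}
\sum_{i,j}\langle A_i\bfy_j,A_j\bfy_i\rangle=\sum_{a,b,c}Y_a(b,c)Y_c(b,a)\le\sum_a\|Y_a\|_F^2\le\nu^2\sum_j\|\bfy_j\|_2^2.
\end{equation}

The products $\xi_S=\prod_{j\in S}\xi_j$ form an orthonormal basis of the functions of $\xi$. So every $\R^n$-valued function has an expansion $F=\sum_S\xi_SF_S$, with $\|F\|^2:=\E\|F\|_2^2=\sum_S\|F_S\|_2^2$. Let $H_r$ be the space of those $F$ with $F_S=0$ for $|S|>r$. We have $\xi_j^2=1+\kappa_j\xi_j$, where $|\kappa_j|=|\E\xi_j^3|\le\kappa$. Multiplication by $X$ is therefore the operator $\mathsf c+\mathsf c^*+\mathsf d$, where
$$
(\mathsf cF)_S=\sum_{j\in S}A_jF_{S\setminus\{j\}},\qquad(\mathsf dF)_S=\sum_{j\in S}\kappa_jA_jF_S.
$$
Let $F\in H_r$. Then $\|\mathsf dF\|\le\kappa\nu\sqrt r\|F\|$, and
$$
\|\mathsf cF\|^2=\sum_S\sum_{j\notin S}\|A_jF_S\|_2^2+\sum_U\sum_{\substack{i,j\notin U\\ i\ne j}}\langle A_iF_{U\cup\{j\}},A_jF_{U\cup\{i\}}\rangle.
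$$
The first sum is at most $\sigma^2\|F\|^2$. To the second we add the nonnegative terms with $i=j$ and apply \eqref{crossing} for each $U$. This bounds it by $\nu^2\sum_S|S|\,\|F_S\|_2^2\le r\nu^2\|F\|^2$. Thus $\|\mathsf cF\|\le(\sigma+\nu\sqrt r)\|F\|$. The same bound holds for $\mathsf c^*F$, because $\mathsf c^*F\in H_r$ and $\|\mathsf c^*F\|^2=\langle F,\mathsf c\mathsf c^*F\rangle$. Since $X^j\bfe_a\in H_r$ for $j\le r$, we obtain
$$
\E\|X\|_2^{2r}\le\sum_{a=1}^n\E\|X^r\bfe_a\|_2^2\le n\big(2\sigma+(2+\kappa)\nu\sqrt r\big)^{2r}.
$$
In the Gaussian case, replace each Gaussian coefficient by a normalized sum of independent signs. This does not change $\mathcal C_X$, and the central limit theorem and Fatou's lemma give the claim.
\end{proof}

\subsection{Convergence of Algorithm \ref{alg}}
Adding the errors of single passes would lose the constant $2$. We therefore group the passes. For $j\ge0$, \emph{stage} $j$ consists of the passes with $2pj<\ell\le2p(j+1)$, so stage $0$ is executed last. Within one trial, let $L_j$ be the sum of all pieces just before stage $j$, and let $\Delta_j$ be the change of this sum during the stage.

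\begin{lemma}\label{stage}
Conditionally on everything before stage $j$,
$$
|\Delta_j|_r\le n^{1/2r}\eta^j\Big((2+10\eta)\sqrt{\theta\|L_j\|_2}+6\eta^{-3}\theta\sqrt r\Big).
$$
\end{lemma}

\begin{proof}
Let $A_\alpha$ be the values, at the start of the stage, of the pieces of depth greater than $2pj$. Piece $\alpha$ takes part in the passes $2pj+b_\alpha,\ldots,2pj+1$, where $1\le b_\alpha\le2p$. By \eqref{size},
\begin{equation}\label{size2}
2^{b_\alpha}\tr A_\alpha\le\theta\eta^{2j}.
\end{equation}

We first compare the stage with independent sampling. For each pass $\ell$ of the stage, toss one fair coin, independently of the algorithm and of the other coins. According to its outcome, let $\tilde\varsigma^\ell$ be the whole vector $\varsigma$ or the whole vector $\varsigma'$ of that pass. By Lemma \ref{invariance}(b), $\tilde\varsigma^\ell$ is uniform given all earlier passes and coins. Hence all the signs $\tilde\varsigma^\ell_\alpha$ are independent. Define
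$$
\zeta_\alpha=\prod_{\ell=2pj+1}^{2pj+b_\alpha}(1+\tilde\varsigma_\alpha^\ell)-1,\qquad X=\sum_\alpha\zeta_\alpha A_\alpha.
$$
Each factor of the product depends on a different coin. Averaging over the coins and using Lemma \ref{invariance}(c), we get
\begin{equation}\label{first}
\Delta_j=\E_{\rm coins}X.
\end{equation}
The $\zeta_\alpha$ are independent and centered. They take the values $-1$ and $2^{b_\alpha}-1$ and have variance $2^{b_\alpha}-1$. After normalization to variance one they are bounded by $\kappa=1/\eta$. Since $A_\alpha^2=(\tr A_\alpha)A_\alpha$, inequality \eqref{size2} gives $\E X^2\preceq\theta\eta^{2j}L_j$. Thus
$$
\sigma(X)\le\sigma_j:=\eta^j\sqrt{\theta\|L_j\|_2}.
$$

Next, the sum of $R$ and all the pieces is constant during a pass. If $R_\ell$ and $R'_\ell$ are the first and last values of $R$ in pass $\ell$, then
\begin{equation}\label{second}
\Delta_j=\sum_{\ell\text{ in stage }j}(R_\ell-R'_\ell).
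\end{equation}

Put $\tau=\eta^{j-2}\theta$. Let $\Pi$ be the orthogonal projection of $\Sn$ onto the span of the eigenvectors of $\mathcal C_X$ with eigenvalue greater than $\tau^2$, and let $\Pi^\perp$ be the complementary projection. Both are fixed by our conditioning. The covariance of $\Pi^\perp X=\sum_\alpha\zeta_\alpha\Pi^\perp A_\alpha$ is at most $\mathcal C_X$ and has norm at most $\tau^2$. By \eqref{first}, Jensen's inequality, \eqref{monotone} and Lemma \ref{moment},
\begin{equation}\label{low}
|\Pi^\perp\Delta_j|_r\le|\Pi^\perp X|_r\le n^{1/2r}\big(2\sigma_j+2\eta^{-1}\tau\sqrt r\big).
\end{equation}
By Lemma \ref{invariance}(a), each of $\Pi R_\ell$ and $\Pi R'_\ell$ is Gaussian with covariance $t_\ell^2\Pi\preceq(t_\ell/\tau)^2\mathcal C_X$. By \eqref{monotone} and Lemma \ref{moment}, each has $|\cdot|_r$ at most $n^{1/2r}(t_\ell/\tau)(2\sigma_j+3\tau\sqrt r)$. Moreover $\sum_{\ell>2pj}t_\ell\le\frac52\eta\tau$. So \eqref{second} and the triangle inequality give
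\begin{equation}\label{high}
|\Pi\Delta_j|_r\le5\eta\,n^{1/2r}\big(2\sigma_j+3\tau\sqrt r\big).
\end{equation}
Adding \eqref{low} and \eqref{high}, and using $15\eta\le4/\eta$, proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Take $r=\lceil\eta^{-1}\log(n/\eta)\rceil$. Then $n^{1/2r}$ and $(2/\eta)^{1/2r}$ are at most $e^{\eta/2}$, and $\sqrt r\le C\eta^{-1}\sqrt{\log n}$. For one trial put $S=\sum_j|\Delta_j|_r$, now without conditioning. This is finite, because the pieces can take only finitely many values. The trial starts from $I_n$, so $|L_j|_r\le1+S$ for all $j$. Taking $L^{2r}$ norms in Lemma \ref{stage} and summing over $j$ gives $S\le a\sqrt{1+S}+b$, where
$$
a=\frac{e^{\eta/2}(2+10\eta)}{1-\eta}\sqrt\theta,\qquad b=\frac{6e^{\eta/2}}{1-\eta}\,\eta^{-3}\theta\sqrt r.
$$
The number $y=\sqrt{1+S}$ satisfies $y^2\le ay+1+b$, so $y\le a+1+\sqrt b$. Hence
$$
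S\le ay+b\le a+2a^2+2b\le(2+C\eta)\sqrt{\frac nk}+C\eta^{-4}\,\frac nk\sqrt{\log n}.
$$
The output has the law of one trial conditioned on an event of probability at least $\eta/2$. Therefore
$$
|I_n-L|_r\le(2/\eta)^{1/2r}S\le e^{\eta/2}S,
$$
which implies \eqref{upperbound}. By Markov's inequality, $\|I_n-L\|_2>e^{3\eta/2}S$ has probability at most $e^{-2r\eta}\le n^{-2}$.
\end{proof}

\subsection{General matrices and graphs}

\begin{corollary}\label{general}
Let $B=\sum_i\bfv_i\bfv_i^\top$ for arbitrary vectors $\bfv_i\in\R^n$, for instance the Laplacian of a weighted graph on $n$ vertices. Let $\epsilon\in(0,1)$ and $\eta=2^{-p}$. Algorithm \ref{alg} yields $\bfs\ge0$ with $\|\bfs\|_0\le\lceil n/\epsilon^2\rceil$ such that, with probability at least $1-\operatorname{rank}(B)^{-2}$,
$$
(1-\epsilon')B\preceq\sum_is_i\bfv_i\bfv_i^\top\preceq(1+\epsilon')B,\qquad\epsilon'=(2+C\eta)\epsilon+C\eta^{-4}\epsilon^2\sqrt{\log n}.
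$$
\end{corollary}

\begin{proof}
We may assume $\operatorname{rank}(B)\ge2$. The vectors $(B^\dagger)^{1/2}\bfv_i$ are isotropic in the range of $B$. Apply Theorem \ref{upper} to them, and multiply by $B^{1/2}$ on both sides.
\end{proof}

In particular $\epsilon'=O(\epsilon)$ when $\epsilon\le1/\sqrt{\log n}$. No hypothesis on the lengths of the vectors, the spectrum of $B$ or the spectrum of the residual is needed.

\section{Lower bounds for Frobenius algorithms}

\subsection{Isotropic sets with a common Gram matrix}
Let $d\ge4$ be a power of $4$. There are $d/2+1$ mutually unbiased orthonormal bases of $\R^d$, which means that vectors from different bases have inner product $\pm d^{-1/2}$ \cite{CS,CCKS}. Take one of them as the standard basis. For an integer $1\le M\le d/2$, let $(\bfh_{b,i})_{i\le d}$, $b=1,\ldots,M$, be $M$ of the others. We use two consequences of unbiasedness.
\begin{enumerate}
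\item[(P1)] Traceless matrices that are diagonal in two different bases are orthogonal. Indeed,
$$
\Big\langle\sum_ia_i\bfh_{b,i}\bfh_{b,i}^\top,\sum_ja'_j\bfh_{b',j}\bfh_{b',j}^\top\Big\rangle=\frac1d\sum_ia_i\sum_ja'_j\qquad(b\ne b').
$$
\item[(P2)] The numbers $\chi_{b,i}=d\,\bfh_{b,i}(1)\bfh_{b,i}(2)$ equal $\pm1$. For each $b$ exactly half of them equal $1$, since $\sum_i\bfh_{b,i}\bfh_{b,i}^\top=I_d$.
\end{enumerate}

For permutations $\pi=(\pi_1,\ldots,\pi_M)$ of $\{1,\ldots,d\}$, define $2Md$ vectors of equal length by
\begin{equation}\label{frame}
\bfv_{b,i,\pm}=\Big(\frac{\bfh_{b,\pi_b(i)}}{\sqrt{2M}},\ \pm\frac{\bfe_b}{\sqrt{2d}}\Big)\in\R^d\oplus\R^M.
\end{equation}
The two signs cancel the off-diagonal blocks, so this set is isotropic. Two vectors with the same $b$ have inner product $\delta_{ii'}/(2M)\pm1/(2d)$, with the plus sign when their signs agree. Two vectors with different $b$ have squared inner product $1/(4M^2d)$. Thus \emph{$\Gamma$ does not depend on $\pi$}. The second component in \eqref{frame} forces a sparsifier to use every basis.

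Given weights $\bfs$, put
$$
w_{b,i}=\tfrac12(s_{b,i,+}+s_{b,i,-}),\qquad\bar w_b=\frac1d\sum_iw_{b,i},\qquad k_b=\#\{i:w_{b,i}\ne0\}.
$$
Then $\sum_bk_b\le\|\bfs\|_0$. We call $b$ \emph{light} if $k_b\le d/2$ and \emph{heavy} otherwise. The diagonal entry of $L$ at $(0,\bfe_b)$ is $\bar w_b$, and the upper left block of $L$ is
$$
T=\frac1M\sum_{b,i}w_{b,i}\,\bfh_{b,\pi_b(i)}\bfh_{b,\pi_b(i)}^\top.
$$

To obtain an isotropic set in $\R^n$, we place $N\le n/(d+M)$ \emph{copies} of \eqref{frame} in orthogonal subspaces, each with its own permutations. We then add an orthonormal basis of the remaining subspace. The Gram matrix is still independent of all the permutations, and so is the law of the output of any Frobenius algorithm.

\subsection{Deterministic algorithms}

\begin{theorem}\label{detlower}
For $1\le k\le n^2/288$ we have $e^{\rm det}(n,k)\ge1-288k/n^2$.
\end{theorem}

\begin{proof}
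Let $d$ be the largest power of $4$ with $3d/2\le n$, so that $d>n/6$. Take $M=d/2$ and $N=1$. The algorithm returns the same $\bfs$ for all $\pi$, so we may choose $\pi$ after seeing $\bfs$. Let $\bfy=(\bfe_1-\bfe_2)/\sqrt2\in\R^d$, for which $(\bfy^\top\bfh_{b,i})^2=(1-\chi_{b,i})/d$.

For light $b$, use (P2) to choose $\pi_b$ that maps the support of $w_{b,\cdot}$ into $\{i:\chi_{b,i}=1\}$. Then basis $b$ contributes zero to $\bfy^\top T\bfy$. For heavy $b$, the average contribution over all $\pi_b$ is $\bar w_b/M$, and we choose $\pi_b$ whose contribution is at most this average.

Let $\epsilon$ be the error on the resulting set. We may assume $\epsilon\le1$, so that $\bar w_b\le2$ for all $b$. There are at most $2k/d$ heavy bases, and hence
$$
1-\epsilon\le\bfy^\top T\bfy\le\frac{2k}d\cdot\frac2M=\frac{8k}{d^2}\le\frac{288k}{n^2}.\qedhere
$$
\end{proof}

\subsection{Randomized algorithms}

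\begin{theorem}\label{ranlower}
For $1\le k\le n^2/288$ we have $e^{\rm ran}(n,k)\ge c\min\{1,\sqrt{n/k}+(n/k)\sqrt{\log n}\}$.
\end{theorem}

From now on, all permutations are independent and uniform. They are independent of the output of the algorithm. To bound $e^{\rm ran}(n,k)$ from below, it is therefore enough to bound
$$
\epsilon:=\E_\pi\|I_n-L\|_2
$$
from below for every fixed $\bfs$ with $\|\bfs\|_0\le k$. The next lemma reduces this to weights that are constant on their support within each basis.

\begin{lemma}\label{flatten}
In every copy, $|\bar w_b-1|\le\epsilon$ for all $b$. Choose in every copy integers $m_b$ with $\max\{k_b,1\}\le m_b\le d$, and put
$$
T^\flat=\frac1M\sum_{b=1}^M\bar w_b\,\frac d{m_b}P_b.
$$
Here $P_b$ is the orthogonal projection onto the span of a uniformly random set of $m_b$ vectors of basis $b$, independently for all bases and copies. Then $\epsilon\ge\E\max_{\rm copies}\|I_d-T^\flat\|_2$.
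\end{lemma}

\begin{proof}
The first claim holds because $\bar w_b$ is a diagonal entry of $L$ for every $\pi$. For the second, choose a set $\Omega_b$ of $m_b$ indices that contains the support of $w_{b,\cdot}$. Let $\omega_b$ be an independent uniform permutation of $\Omega_b$ that fixes the other indices. Replacing $\pi_b$ by $\pi_b\circ\omega_b$ does not change its law. Averaging over the $\omega_b$ then turns $T$ into $T^\flat$, where $P_b$ corresponds to the set $\pi_b(\Omega_b)$. Now use $\|I_n-L\|_2\ge\max_{\rm copies}\|I_d-T\|_2$ and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ranlower}]
If $k<n$, then $L$ is singular and the error is at least $1$. So let $k\ge n$. Let $d$ be the power of $4$ with $48k/n\le d<192k/n$, and let $M=d/2$. Then $3d/2\le n$, and we take $N=\lfloor2n/(3d)\rfloor\ge n/(3d)$ copies. We may assume $\epsilon\le1/2$, so that all $\bar w_b\ge1/2$.

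At least half of the copies receive at most $2k/N\le d^2/8$ nonzero weights. Call these copies \emph{sparse}. A sparse copy has at least $M/2$ light bases. Apply Lemma \ref{flatten} with $m_b=d/2$ for light $b$ and $m_b=d$ for heavy $b$. The traceless part of $T^\flat$ is $M^{-1}\sum_{b\ \rm light}\bar w_b(2P_b-I_d)$. In a sparse copy, (P1) shows that its squared Frobenius norm is at least $d/(8M)$. Therefore
\begin{equation}\label{bulk}
\epsilon\ge(8M)^{-1/2}\ge c\sqrt{n/k}.
\end{equation}

The second term comes from a rare event in one of the copies. For light $b$, property (P2) and Stirling's formula give
$$
\PP\Big(2P_b(1,2)=\frac{4j}d\Big)=\binom{d/2}{d/4+j}^2\Big/\binom d{d/2}\ge\frac c{\sqrt d}\,e^{-Cj^2/d}
$$
for all integers $0\le j\le d/4$. Let $d^{-1/2}\le\alpha\le1/2$. The interval $[\alpha d/4,\alpha d/2]$ contains at least $\sqrt d/4$ integers. Summing over them, we find an absolute constant $C_1\ge1$ with
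$$
\PP\big(2P_b(1,2)\ge\alpha\big)\ge e^{-C_1\alpha^2d}.
$$
If this event occurs for all light bases of a sparse copy, then $T^\flat(1,2)\ge\alpha/4$. Hence each sparse copy independently has $\|I_d-T^\flat\|_2\ge\alpha/4$ with probability at least $e^{-C_1\alpha^2d^2}$.

If $d>\log n/(2C_1)$, then $(n/k)\sqrt{\log n}\le C\sqrt{n/k}$, and \eqref{bulk} proves the theorem. Otherwise put
$$
\alpha=\min\Big\{\frac12,\ \frac1d\sqrt{\frac{\log n}{2C_1}}\Big\}\ge d^{-1/2}.
$$
Then $e^{-C_1\alpha^2d^2}\ge n^{-1/2}$. Since $48\le d\le\log n$, there are at least $n/(6d)\ge\sqrt n$ sparse copies. With probability at least $1-1/e$, one of them has error at least $\alpha/4$. Thus $\epsilon\ge\alpha/8\ge c\min\{1,(n/k)\sqrt{\log n}\}$. Together with \eqref{bulk}, this proves the theorem.
\end{proof}

\subsection{The constant 2}

\begin{theorem}\label{two}
If $k/n\to\infty$ and $k/n^2\to0$, then $e^{\rm ran}(n,k)\ge(2-o(1))\sqrt{n/k}$.
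\end{theorem}

\begin{proof}
Fix $\delta\in\{1/4,1/8,\ldots\}$. Let $d$ be the power of $4$ with $\delta n/4<d\le\delta n$. Take $M=\delta d$ and $N=\lfloor n/(d+M)\rfloor$, so that $(1-2\delta)n\le Nd\le n$. We may assume $\epsilon\le2\sqrt{n/k}$, and then $\bar w_b=1+o(1)$ uniformly.

Consider a copy that receives at most $k/N$ nonzero weights. Put $\mu=k/(NM)$, so that $\mu\to\infty$ and $\mu/d\to0$. Apply Lemma \ref{flatten} with $m_b=\max\{k_b,\lceil\delta\mu\rceil\}$. In our copy, $\sum_bm_b\le(1+\delta+o(1))M\mu$. Up to a multiple of $I_d$, the matrix $T^\flat$ equals $\sigma Y$, where
$$
Y=\sum_bY_b,\qquad Y_b=\frac{\bar w_b}{\sigma M}\Big(\frac d{m_b}P_b-I_d\Big),\qquad\sigma^2=\sum_b\frac{\bar w_b^2}{M^2}\Big(\frac d{m_b}-1\Big).
$$
By the convexity of $x\mapsto1/x$,
\begin{equation}\label{variance}
\sigma^2\ge(1-o(1))\frac d{(1+\delta)M\mu}\ge(1-3\delta-o(1))\frac nk.
\end{equation}

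Write $\ntr=d^{-1}\tr$. The $Y_b$ are independent and centered. The numbers $\sigma_b^2=\ntr\,Y_b^2$ are deterministic and sum to $1$. By \eqref{variance},
\begin{equation}\label{small}
\rho:=\max_b\|Y_b\|_2\le\frac{2n}{\delta k\sigma}\to0,\qquad\sum_b(\ntr|Y_b|)^2\le\frac{16}{M\sigma^2}\to0.
\end{equation}
We show by the usual resolvent argument that $Y$ obeys the semicircle law.

Fix $z\in\mathbb C$ with $\operatorname{Im}z>1$. Put $Q=(zI_d-Y)^{-1}$, $Q_b=(zI_d-Y+Y_b)^{-1}$ and $g=\ntr\,Q$. Both resolvents have norm at most $1$, and $Q=Q_b+Q_bY_bQ$. Hence $\|Q-Q_b\|_2\le\rho$ and $|g-\ntr\,Q_b|\le\ntr|Y_b|$. The Efron--Stein inequality and \eqref{small} give $\E|g-\E g|^2\to0$.

Let $Y'_b$ be an independent copy of $Y_b$. We have $|\ntr(Y_bZ_1Y_bZ_2)|\le\sigma_b^2\|Z_1\|_2\|Z_2\|_2$ for all $Z_1,Z_2$, and $Q_b$ is independent of $Y_b$. It follows that
$$
\E\,\ntr(Y_bQ)=\E\,\ntr(Y_bQ_bY_bQ_b)+O(\rho\sigma_b^2)=\E\,\ntr(Y'_bQY'_bQ)+O(\rho\sigma_b^2).
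$$
In basis $b$ the matrix $Y'_b$ is diagonal. Its diagonal entries have variance $\sigma_b^2$ and pairwise covariance $-\sigma_b^2/(d-1)$. With $g_{b,i}=\bfh_{b,i}^\top Q\bfh_{b,i}$, averaging over $Y'_b$ gives
$$
\E_{Y'_b}\ntr(Y'_bQY'_bQ)=\sigma_b^2\Big(g^2+\frac1d\sum_i(g_{b,i}-g)^2+O(1/d)\Big).
$$
By (P1) and Bessel's inequality, $\sum_{b,i}|g_{b,i}-g|^2\le\|Q\|_F^2\le d$. Also $\sigma_b\le\rho$. Summing over $b$ and using $\ntr(YQ)=zg-1$, we obtain
$$
z\,\E g-1=(\E g)^2+o(1).
$$
The equation $zx-1=x^2$ has exactly one root with $|x|<1$, namely the Stieltjes transform of the semicircle law on $[-2,2]$. Since $|g|\le1/\operatorname{Im}z$, the variable $g$ converges to this root in probability. So the empirical spectral distribution of $Y$ converges to the semicircle law in probability.

In particular, $\lambda_{\max}(Y)-\lambda_{\min}(Y)\ge4-2\delta$ with probability tending to one. This spread is unchanged by adding a multiple of $I_d$, so $\epsilon\ge\E\|I_d-T^\flat\|_2\ge(2-\delta-o(1))\sigma$. Now use \eqref{variance} and let $\delta\to0$.
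\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The output $\bfs=0$ has error $1$. Together with Theorem \ref{detlower}, this gives (i). Together with Theorem \ref{upper} for $\eta=1/2$, Theorem \ref{complexity} and Theorem \ref{ranlower}, it gives (ii). For (iii), choose $\eta\asymp(n\log n/k)^{1/10}$ in Theorem \ref{upper}. Then
$$
e^{\rm ran}(n,k)\le\Big(2+C\Big(\frac{n\log n}k\Big)^{1/10}\Big)\sqrt{\frac nk},
$$
and Theorem \ref{two} is the matching lower bound.
\end{proof}

\begin{remark}
When $n=N(d+M)$, all vectors in our examples have the same length. For small fixed $\epsilon$ and large $n$, Theorem \ref{ranlower} thus rules out the estimate $\|I_n-L\|_2=O(\epsilon)$ for the subset selection UGA even with equal lengths and random tie-breaking. These are worst-case statements, and they do not conflict with the experiments of \cite{LXX} on random inputs. The second algorithm of \cite{LXX} works with the edge matrices of a graph without passing to isotropic position. Our lower bounds do not apply to it, and we do not decide its behavior on random graphs.
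\end{remark}

\begin{thebibliography}{99}

\bibitem{ALO} Z. Allen-Zhu, Z. Liao and L. Orecchia, Spectral sparsification and regret minimization beyond matrix multiplicative updates, STOC 2015.

\bibitem{ALS} R. Alweiss, Y. P. Liu and M. Sawhney, Discrepancy minimization via a self-balancing walk, STOC 2021.

\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo and R. van Handel, Matrix concentration inequalities and free probability, \emph{Invent. Math.} 234 (2023), 419--487.

\bibitem{BKNPW} A. S. Bandeira, D. Kunisky, P. Nizi\'c-Nikolac, L. Pesenti and R. Wang, Matrix concentration and equivalent operators on Fock spaces, arXiv:2610.01982.

\bibitem{BJM} N. Bansal, H. Jiang and R. Meka, Resolving matrix Spencer conjecture up to poly-logarithmic rank, STOC 2023.

\bibitem{Bartel} F. Bartel, Required number of points in $L_2$ Marcinkiewicz--Zygmund inequalities, arXiv:2608.25886.

\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, \emph{SIAM Rev.} 56 (2014), 315--334.

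\bibitem{CCKS} A. R. Calderbank, P. J. Cameron, W. M. Kantor and J. J. Seidel, $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets, \emph{Proc. London Math. Soc.} 75 (1997), 436--480.

\bibitem{CS} P. J. Cameron and J. J. Seidel, Quadratic forms over $GF(2)$, \emph{Indag. Math.} 35 (1973), 1--8.

\bibitem{DHN} P. Diaconis, S. Holmes and R. M. Neal, Analysis of a nonreversible Markov chain sampler, \emph{Ann. Appl. Probab.} 10 (2000), 726--752.

\bibitem{DM} R. Dwivedi and L. Mackey, Kernel thinning, arXiv:2105.05842.

\bibitem{Gustafson} P. Gustafson, A guided walk Metropolis algorithm, \emph{Stat. Comput.} 8 (1998), 357--364.

\bibitem{Ivanov} G. Ivanov, Greedy sparsifications of sums of positive semidefinite matrices, arXiv:2604.06439.

\bibitem{JSSTZ} A. Jambulapati, S. Sachdeva, A. Sidford, K. Tian and Y. Zhao, Eulerian graph sparsification by effective resistance decomposition, SODA 2025.

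\bibitem{KL} E. C. K{\i}z{\i}lda\u{g} and S. Li, Stable and online algorithms for random matrix discrepancy, arXiv:2610.01591.

\bibitem{LXX} M.-J. Lai, J. Xie and Z. Xu, Graph sparsification by universal greedy algorithms, arXiv:2007.07161.

\bibitem{LS} Y. T. Lee and H. Sun, Constructing linear-sized spectral sparsification in almost-linear time, \emph{SIAM J. Comput.} 47 (2018), 2315--2336.

\bibitem{LSS} Y. P. Liu, A. Sah and M. Sawhney, A Gaussian fixed point random walk, arXiv:2104.07009.

\bibitem{RR} V. Reis and T. Rothvoss, Linear size sparsifier and the geometry of the operator norm ball, SODA 2020.

\bibitem{Rudelson} M. Rudelson, Random vectors in the isotropic position, \emph{J. Funct. Anal.} 164 (1999), 60--72.

\bibitem{SS} D. A. Spielman and N. Srivastava, Graph sparsification by effective resistances, \emph{SIAM J. Comput.} 40 (2011), 1913--1926.

\bibitem{Vaughn} T. Vaughn, Linear-size spectral sparsification by sign descent, arXiv:2611.27907.

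\end{thebibliography}

\end{document}
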